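# Differentially Private Bilevel Optimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the inner variables of a two-level problem must be paid for under differential privacy (DP). If they enter convexly, they are free. For every Lipschitz problem $\min_x\min_y\max_z$ that is convex in $(x,y)$ and concave in $z$, we release $x\in\mathbb R^{d_x}$ with excess risk $O(\sqrt{d_x\log(1/\delta)}/\epsilon n)$. This is the optimal single-level rate: it involves neither an inner dimension nor a condition number, and it needs no smoothness. A gradient-based variant is optimal up to logarithms for both empirical and population losses. Without inner convexity, the two dimensions multiply. For a nonconcave inner maximization in dimension $d_z$, the minimax rate is $\widetilde\Theta(\sqrt{d_x\min\{d_x,d_z\}}/\epsilon n)$ when $\epsilon n\ge d_x$, and we determine it in all other regimes too. From the convex result we derive a private algorithm for nonconvex bilevel problems whose lower level is merely convex, and possibly nonsmooth or constrained. Its error is again independent of the inner dimension.

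## 1 Introduction

In bilevel optimization, one chooses an outer variable $x\in\mathbb R^{d_x}$ whose quality depends on the solution $y\in\mathbb R^{d_y}$ of a second problem:

$$\min_{x\in\mathcal X,\;y}\ f(x,y)\qquad\text{subject to}\qquad y\in\arg\min_{y'\in\mathcal Y}g(x,y').\tag{BO}$$

In learning applications, $f$ and $g$ are averages over a dataset $S=(\xi_1,\dots,\xi_n)$. Often $x$ is a short vector of hyperparameters, $y$ is a large model, and only $x$ is published.

Kornowski (2024) initiated the study of (BO) under central DP and showed that data can leak from the inner solution to the outer one. His algorithm therefore privatizes $y$, and reaches hypergradient norm $\widetilde O((\sqrt{d_x}/\epsilon n)^{1/2}+(\sqrt{d_y}/\epsilon n)^{1/3})$. Lowy and Liu (2025) removed the second term by keeping $y$ secret and bounding the sensitivity of the hypergradient. Both results require a smooth, strongly convex lower level, and both deteriorate polynomially with its condition number.

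This suggests that one must pay either for the dimension of the inner problem or for its conditioning. The same tension is present in the basic convex two-level problem

$$\min_{x\in\mathcal X}F_S(x),\qquad F_S(x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\frac1n\sum_{i=1}^nL(x,y,z;\xi_i),\tag{CC}$$

with $L$ convex in $(x,y)$ and concave in $z$. It includes the cooperative case $g=f$ of (BO), which is learning with nuisance parameters, and the adversarial case $g=-f$. Privatizing all variables, perturbing a regularized solution, and running the exponential mechanism give, respectively, errors of order

$$\frac{\sqrt{d_x+d_y+d_z}}{\epsilon n},\qquad\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2},\qquad\frac{d_x}{\epsilon n}.$$

We show that all three losses can be avoided at once, and that inner convexity is what makes this possible.

### 1.1 Our contributions

- **Convex inner variables are free (Theorem 4.1).** We solve (CC) with excess risk $O(\sqrt{d_x\log(1/\delta)}/\epsilon n)$, the optimal rate for problems with no inner level. For large inner dimension and $\epsilon n\le d_x^{3/2}$, this is the square of the best bound above. The result extends to releasing part of a monotone equilibrium (Corollary 4.2).

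- **Gradient-based algorithm and population loss (Theorem 5.1).** The same rate is attained, up to logarithms, with $O(\log n)$ calls to a non-private first-order solver. For population loss we obtain the optimal $\widetilde O(1/\sqrt n+\sqrt{d_x}/\epsilon n)$.

- **Nonconvex bilevel problems with a convex lower level (Theorem 6.1).** We reduce (BO) to a sequence of problems of the form (CC). For a fixed penalty parameter, the stationarity error is $\widetilde O((\sqrt{d_x}/\epsilon n)^{1/3})$. To our knowledge, this is the first private guarantee for (BO) that assumes neither smoothness nor strong convexity in $y$.

- **The exact price of a nonconvex lower level (Theorem 7.1).** When concavity in $z$ is dropped, we prove upper and lower bounds that match up to logarithms for all $d_x,d_z,n,\epsilon$. The lower bound holds for every private algorithm.

### 1.2 Related work

The optimal single-level convex rates are due to Bassily et al. (2014, 2019). Lowy and Liu (2025) attain the empirical rate for bilevel problems with a convex hyperobjective, with constants depending on inner smoothness and strong convexity. Their class and (CC) are incomparable. Asi and Duchi (2020) consider partial minimization through inverse sensitivity.

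Work on private Euclidean saddle-point problems releases both players and pays for both dimensions (Yang et al., 2022; Zhang et al., 2022; Bassily et al., 2023). González et al. (2024) obtain nearly dimension-free rates in polyhedral geometry under smoothness.

Our first algorithm is the regularized exponential mechanism, applied to a value function. Its existing analyses (Gopi et al., 2022, 2023) require neighboring objectives to differ by a function with a small Lipschitz constant, which fails here. Our analysis uses the Prékopa–Leindler inequality, in the spirit of the concentration proofs of Maurey (1991) and Bobkov and Ledoux (2000).

Our second algorithm uses the localization method of Feldman et al. (2020). Its closest antecedent is due to Zhou and Bassily (2024), who localize and perturb only the primal variable in worst-group risk minimization, where the inner problem is linear over a simplex. We adapt that scheme to (CC), and claim no novelty for the scheme itself.

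The penalty formulation of (BO) that we use appears in Kwon et al. (2023) and, for merely convex lower levels, in Lu and Mei (2024). Our outer loop is a difference-of-convex method. Ye et al. (2023) apply such methods to non-private bilevel programs.

## 2 Preliminaries

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(r)$ for the centered ball of radius $r$, and $\Pi_{\mathcal X}$ for projection. The symbols $\widetilde O,\widetilde\Theta$ hide polylogarithmic factors in the problem parameters and $1/\delta$. For a loss $h(\cdot\,;\xi)$, its average over $S$ is $h_S$, and its expectation under a distribution $\mathcal P$ is $h_{\mathcal P}$.

A function $h$ is $\mu$-strongly convex in a seminorm $|\cdot|$ if, for $\theta\in[0,1]$,

$$h(\theta u+(1-\theta)u')\le\theta h(u)+(1-\theta)h(u')-\tfrac\mu2\theta(1-\theta)|u-u'|^2.$$

Letting $\theta\to0$ shows that any minimizer $u^*$ over a convex set satisfies

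$$h(u)\ge h(u^*)+\tfrac\mu2|u-u^*|^2.\tag{1}$$

We freely use the fact that continuous convex-concave functions on compact convex sets have saddle points.

**Differential privacy.** Datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors and all events. It is $\rho$-zCDP if the order-$\alpha$ Rényi divergence between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\alpha\rho$ for all $\alpha>1$. Throughout, $n\ge4$, $\epsilon\le1$, $\delta\le1/3$, and

$$\rho:=\frac{\epsilon^2}{8\log(1/\delta)},\qquad\zeta:=\frac{\sqrt{d_x/\rho}}{n}=\frac{\sqrt{8d_x\log(1/\delta)}}{\epsilon n}.$$

With this choice, $\rho$-zCDP implies $(\epsilon,\delta)$-DP. Appendix A lists the standard facts we need.

**Gradient mapping.** For $x\in\mathcal X$, let $\mathcal G_{q,\eta}(x):=(x-\Pi_{\mathcal X}(x-\eta q))/\eta$. It equals $q$ when $\mathcal X=\mathbb R^{d_x}$. Optimality of the projection gives $\|\mathcal G_{q,\eta}(x)\|^2\le\langle q,\mathcal G_{q,\eta}(x)\rangle$, and hence $\|\mathcal G_{q,\eta}(x)\|\le\|q\|$.

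### 2.1 Setting

**Assumption 2.1 (for (CC)).** The sets $\mathcal X,\mathcal Y,\mathcal Z$ are compact and convex, and their product has diameter at most $D$. Every $L(\cdot\,;\xi)$ is $G$-Lipschitz, convex in $(x,y)$ and concave in $z$.

We may assume that $\mathcal X$ has nonempty interior, by passing to its affine hull. The population objective $F_{\mathcal P}$ is defined as in (CC), with $L_{\mathcal P}$ in place of $L_S$.

**Assumption 2.2 (for (BO), with penalty $\lambda\ge1$).** The set $\mathcal X$ is closed and convex, and $\mathcal Y$ is compact and convex with diameter at most $D$. For all $\xi,\xi'$, the following hold on $\mathbb R^{d_x}\times\mathcal Y$:

1. $g(\cdot\,;\xi)$ and $(f+\lambda g)(\cdot\,;\xi)$ are convex in $y$.
2. For each fixed $y$, $f(\cdot\,;\xi)$ and $g(\cdot\,;\xi)$ are $\ell$-smooth and $G$-Lipschitz in $x$.
3. $f(\cdot\,;\xi)$ is $G$-Lipschitz, $g(\cdot\,;\xi)$ is Lipschitz, and $g(\cdot\,;\xi)-g(\cdot\,;\xi')$ is $2G$-Lipschitz.

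We are also given $x_0\in\mathcal X$ and a public bound $\Delta\ge\max_yf_S(x_0,y)-\inf_{\mathcal X\times\mathcal Y}f_S$.

Given convexity of $g$ in $y$, the first condition holds if $f$ is convex in $y$, or if $g=-f$. It also holds for large $\lambda$ in the smooth, strongly convex setting of earlier work.

## 3 Warm up: Sensitive hypergradients come with curvature

**Example 3.1.** Let $L(x,z;\xi)=\langle z,x-\xi\rangle$ on unit balls, so that $F_S(x)=\|x-\bar\xi\|$, where $\bar\xi$ is the mean of the data. Changing one record can reverse $\nabla F_S(x)$.

Subtracting $\frac\mu2\|z\|^2$ changes the objective by $O(\mu)$. For $\|x-\bar\xi\|\le\mu$, the gradient becomes $(x-\bar\xi)/\mu$, whose sensitivity is of order $1/\mu n$. An analysis that charges separately for bias and sensitivity therefore gives $\mu+\zeta/\mu\ge2\sqrt\zeta$. Yet the problem is mean estimation, for which error $\zeta$ is achievable.

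That analysis overlooks the fact that the objective has curvature $1/\mu$ where its gradient is most sensitive. Both effects have one cause: the inner solution moves quickly with $x$. We will show that they cancel in every problem of the form (CC).

The next example shows that, for general (BO), some slack in the lower level is unavoidable.

**Example 3.2.** On $[-1,1]^2$, take $f=\frac12(x-y)^2$ and $g=-\xi y$, with $\xi\in\{\pm1\}$ and $n$ odd. The hypergradient is $x-\operatorname{sign}(\bar\xi)$. For neighbors with opposite signs, the sets on which it has magnitude below $1$ are disjoint. No private algorithm hits the correct set with probability above $(e^\epsilon+\delta)/(e^\epsilon+1)$ on both datasets, however large $n$ is.

## 4 Algorithm for convex two-level ERM

**Theorem 4.1.** Under Assumption 2.1, Algorithm 1 is $(\epsilon,\delta)$-DP and satisfies

$$\mathbb E F_S(x_{\rm out})-\min_{\mathcal X}F_S\le10\,GD\,\frac{\sqrt{d_x\log(1/\delta)}}{\epsilon n}.$$

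Write $u=(x,y)$, fix a public feasible point $(u_0,z_0)$, and let

$$H_S(u,z):=L_S(u,z)+\tfrac\mu2\|u-u_0\|^2-\tfrac\mu2\|z-z_0\|^2.\tag{2}$$

> **Algorithm 1 (Value-function sampling).**
>
> 1. Set $\mu=\sqrt{12}\,G\zeta/D$ and $\beta=\mu\rho n^2/(6G^2)$.
> 2. Let $\Phi_S(x)=\min_y\max_zH_S(x,y,z)$.
> 3. Output $x_{\rm out}\in\mathcal X$ drawn with density proportional to $e^{-\beta\Phi_S}$.

The theorem also covers equilibria that do not arise from a single objective. An operator $V$ is monotone if $\langle V(u)-V(u'),u-u'\rangle\ge0$ for all $u,u'$.

**Corollary 4.2.** Let $\mathcal U=\mathcal X\times\mathcal Y$ be compact and convex with diameter $D$. Suppose every $V(\cdot\,;\xi)$ is monotone on $\mathcal U$ and bounded in norm by $G$. Then some $(\epsilon,\delta)$-DP algorithm outputs $x$ with

$$\mathbb E\min_{y\in\mathcal Y}\sup_{z\in\mathcal U}\big\langle V_S(z),(x,y)-z\big\rangle\le20\,GD\,\frac{\sqrt{d_x\log(1/\delta)}}{\epsilon n}.$$

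### 4.1 Analysis overview

All our positive results for convex inner problems use the following structure.

**Definition 4.3.** Let $\mathcal X,\mathcal Y,\mathcal Z$ be compact and convex. Fix seminorms on $u=(x,y)$ and on $z$, and put $|(u,z)|^2:=|u|^2+|z|^2$. A family of continuous functions $H_S(u,z)$ is *$(\mu,\Gamma)$-regular* if, in these seminorms:

- each $H_S$ is $\mu$-strongly convex in $u$ and $\mu$-strongly concave in $z$;
- $H_{S'}-H_S$ is $\Gamma$-Lipschitz whenever $S,S'$ are neighbors.

Its *value function* is $\Phi_S(x):=\min_y\max_zH_S(x,y,z)$.

For each $x$, choose a saddle point $(y(x),z(x))$ of $H_S(x,\cdot,\cdot)$, and define

$$\mathsf d_S(x,x'):=\big|(x,y(x),z(x))-(x',y(x'),z(x'))\big|.$$

This distance depends on the data, and can be far larger than $\|x-x'\|$. The next lemma says that it governs both curvature and sensitivity.

**Lemma 4.4.** For a $(\mu,\Gamma)$-regular family, all $x,x'\in\mathcal X$ and $\theta\in[0,1]$ satisfy:

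1. $\Phi_S(\theta x+(1-\theta)x')\le\theta\Phi_S(x)+(1-\theta)\Phi_S(x')-\frac\mu2\theta(1-\theta)\,\mathsf d_S(x,x')^2$.
2. If $S'$ is a neighbor of $S$ and $E:=\Phi_{S'}-\Phi_S$, then $|E(x)-E(x')|\le\Gamma\,\mathsf d_S(x,x')+\Gamma^2/\mu$.

When we insert these two inequalities into the Prékopa–Leindler inequality, the unknown distance disappears on completing a square.

**Proposition 4.5.** For a $(\mu,\Gamma)$-regular family, sampling $x$ with density proportional to $e^{-\beta\Phi_S}$ is $\frac{3\beta\Gamma^2}{2\mu}$-zCDP, and $\mathbb E\Phi_S(x)-\min\Phi_S\le d_x/\beta$.

The inner variables are optimized rather than sampled, so only $d_x$ enters the error.

## 5 Gradient-based algorithm and population loss

**Theorem 5.1.** Under Assumption 2.1, there are $(\epsilon,\delta)$-DP algorithms achieving, respectively,

$$\mathbb EF_S(x_{\rm out})-\min F_S=O(GD\,\zeta\log n)$$

and, for $S\sim\mathcal P^n$,

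$$\mathbb EF_{\mathcal P}(x_{\rm out})-\min F_{\mathcal P}=O\Big(GD\Big(\frac{\log n}{\sqrt n}+\zeta\log^{3/2}n\Big)\Big).$$

Both use polynomially many subgradient queries, and the number of queries does not depend on $d_y$ or $d_z$.

Up to logarithms, these match the single-level lower bounds (Bassily et al., 2014, 2019). Both algorithms are instances of the following routine, which increases the regularization of $x$ while leaving that of the inner variables fixed.

> **Algorithm 2 (Outer localization).**
>
> **Input:** a $(\mu,\Gamma)$-regular family, a public $c_0\in\mathcal X$, a bound $D_x\ge\operatorname{diam}\mathcal X$, a number of rounds $J$, a per-round budget $\rho_0\le1$, and an error level $e_0$.
>
> For $j=1,\dots,J$:
>
> 1. Set $\nu_j=2^je_0/D_x^2$ and $r_j=\Gamma/(2\sqrt{\mu\nu_j})$.
> 2. Deterministically compute $\tilde x_j$ within distance $r_j$ of $\arg\min_{x\in\mathcal X}\{\Phi_S(x)+\frac{\nu_j}2\|x-c_{j-1}\|^2\}$.
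> 3. Set $c_j=\Pi_{\mathcal X}\big(\tilde x_j+\mathcal N(0,\frac{9r_j^2}{2\rho_0}I_{d_x})\big)$.
>
> **Output:** $c_J$.

**Proposition 5.2.** Each round of Algorithm 2 is $\rho_0$-zCDP. If $\Phi_S$ is $K$-Lipschitz and $e_0=2d_x\Gamma^2/(\mu\rho_0)$, then

$$\mathbb E\Phi_S(c_J)-\min\Phi_S\le Je_0+KD_x2^{-J/2}.$$

## 6 Algorithm for nonconvex bilevel ERM

We now return to (BO). First-order penalty methods estimate the hypergradient by

$$q(x,y,z):=\nabla_xf_S(x,y)+\lambda\big(\nabla_xg_S(x,y)-\nabla_xg_S(x,z)\big),$$

where $y$ minimizes $f_S+\lambda g_S$ and $z$ minimizes $g_S$. In view of Example 3.2, we allow approximate minimizers and charge for their suboptimality.

Let $\Lambda:=(1+\lambda)\ell$, $\eta:=1/(6\Lambda)$, and $\operatorname{sub}_h(x,y):=h(x,y)-\min_{\mathcal Y}h(x,\cdot)$. Define the residual $\mathsf R_\lambda\ge0$ by

$$\mathsf R_\lambda(x)^2:=\inf_{y,z\in\mathcal Y}\Big\{\|\mathcal G_{q(x,y,z),\eta}(x)\|^2+\Lambda\operatorname{sub}_{f_S+\lambda g_S}(x,y)+\Lambda\operatorname{sub}_{\lambda g_S}(x,z)\Big\}.$$

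A small residual means that $x$ extends to an approximately stationary point of the minimax penalty problem of Lu and Mei (2024).

**Theorem 6.1.** Suppose Assumption 2.2 holds. Put $G_\lambda:=(1+\lambda)G$ and $\tau:=\Delta^{1/3}(G_\lambda D\zeta)^{2/3}$, and assume $\tau\le\min\{\Delta,\Lambda D^2\}$. Then Algorithm 3 is $(\epsilon,\delta)$-DP, uses polynomially many first-order queries, and satisfies

$$\mathbb E\,\mathsf R_\lambda(x_{\rm out})=\widetilde O\Big(\lambda^{5/6}\ell^{1/2}\Delta^{1/6}(GD)^{1/3}\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/3}\Big).$$

**Remark 6.2.** Comparing $y$ with a minimizer of $g_S(x,\cdot)$ gives

$$\operatorname{sub}_{g_S}(x,y)\le\big(GD+\operatorname{sub}_{f_S+\lambda g_S}(x,y)\big)/\lambda.$$

With the other constants fixed, the choice $\lambda=\zeta^{-2/11}$ therefore makes both the residual and the lower-level gap $\widetilde O(\zeta^{2/11})$. For smooth, well-conditioned lower levels, the rate of Lowy and Liu (2025) is better. Theorem 6.1 addresses problems to which their result does not apply.

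Set $\mu=\tau/D^2$ and $r=G/\ell$, fix a public $y_0\in\mathcal Y$, and define

$$a:=f_S+\lambda g_S+\tfrac\mu2\|y-y_0\|^2,\qquad b:=\lambda g_S+\tfrac\mu2\|y-y_0\|^2.$$

For $h\in\{a,b\}$, let $h_t(w,y):=h(x_t+w,y)-\Lambda\|w\|^2$. This function is concave in $w$ and convex in $y$.

> **Algorithm 3 (DP bilevel with a convex lower level).**
>
> Set $T=\lceil\Delta/\tau\rceil$. For $t=0,\dots,T-1$:
>
> 1. Use Algorithm 2 to obtain an approximate minimizer $s_t\in\mathbb B(G_\lambda)$ of
> $$\Psi_t(s):=\min_{y\in\mathcal Y}\max_{w\in\mathbb B(r)}\{a_t(w,y)-\langle s,w\rangle\}.$$
> 2. Use Algorithm 2 to obtain an approximate minimizer $w_t\in W_t:=(\mathcal X-x_t)\cap\mathbb B(r)$ of
> $$M_t(w):=\max_{z\in\mathcal Y}\{\langle s_t,w\rangle-b_t(w,z)\}.$$
> 3. Set $x_{t+1}=x_t+w_t$.
>
> Every call uses $J=\lceil2\log_2(2+8G_\lambda r/\tau)\rceil$, $\rho_0=\rho/(2TJ)$, and $e_0$ as in Proposition 5.2.
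>
> **Output:** $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

Step 1 is the key to the reduction. The vector $\nabla_xa(x_t,y)$ is a nonlinear function of an unstable inner solution, so perturbing it directly is costly. Step 1 expresses it as the *outer* variable of a convex two-level problem.

## 7 The price of a nonconvex lower level

Let $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Z\subset\mathbb R^{d_z}$ be unit balls, and let $F_S(x)=\max_{z\in\mathcal Z}L_S(x,z)$. Assume only that each $L(\cdot\,;\xi)$ is $1$-Lipschitz and convex in $x$. Define

$$\mathcal E:=\sup_L\ \inf_{(\epsilon,\delta)\text{-DP }\mathcal A}\ \sup_S\ \big(\mathbb EF_S(\mathcal A(S))-\min F_S\big).$$

**Theorem 7.1.** Suppose $\epsilon n\ge1$ and $0<\delta\le1/(60n)$, and let $k:=\min\{d_x,\lfloor\epsilon n\rfloor\}$. Then

$$\mathcal E=\widetilde\Theta\Big(\min\Big\{1,\ \frac{\sqrt{d_x}+\sqrt{k\min\{k,d_z\}}}{\epsilon n}\Big\}\Big).$$

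The lower bound holds even for losses that are affine in $x$.

Convex optimization over $x$ alone costs $\sqrt{d_x}/\epsilon n$, and nonconvex optimization over $z$ alone costs $\widetilde O(d_z/\epsilon n)$. The two-level problem can be polynomially harder than their sum. For example, if $d_z=\sqrt{d_x}$ and $\epsilon n\ge d_x$, its rate is $\widetilde\Theta(d_x^{3/4}/\epsilon n)$.

## 8 Application: private tuning of nonsmooth regularizers

Kornowski (2024) proposed tuning regularization weights by private hypergradient descent. Theorem 6.1 supplies a guarantee when both the loss and the regularizer are nonsmooth.

Let $\mathcal Y$ be the unit $\ell_1$ ball, and partition its coordinates into groups $I_1,\dots,I_{d_x}$. Let $\mathrm{loss}(\cdot\,;\xi)$ be convex and $1$-Lipschitz, such as the hinge loss on unit-norm features. With $\omega(t)=1/(1+e^{-t})$, take

$$f(x,y;\xi)=\mathbf 1[\xi\text{ is a validation record}]\,\mathrm{loss}(y;\xi),$$

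$$g(x,y;\xi)=\mathbf 1[\xi\text{ is a training record}]\,\mathrm{loss}(y;\xi)+\sum_{j=1}^{d_x}\omega(x_j)\|y_{I_j}\|_1.$$

The regularizer cancels in $g(\cdot\,;\xi)-g(\cdot\,;\xi')$, and $\sum_j\|y_{I_j}\|_1\le1$. Hence Assumption 2.2 holds with $G,\ell,D,\Delta=O(1)$. Any fixed accuracy in the sense of Remark 6.2 is reached with $\widetilde O(\sqrt{d_x}/\epsilon)$ records, regardless of the number of features.

## 9 Proofs

### 9.1 Proof of Lemma 4.4

Write $H=H_S$, $\Phi=\Phi_S$, $u=(x,y(x))$ and $z=z(x)$, and define $u',z'$ from $x'$ in the same way. By (1), for every $\bar z$ and every $\bar u=(x,\bar y)$,

$$H(u,\bar z)\le\Phi(x)-\tfrac\mu2|\bar z-z|^2,\qquad H(\bar u,z)\ge\Phi(x)+\tfrac\mu2|\bar u-u|^2.\tag{3}$$

For the first claim, strong convexity and (3) show that, for every $\bar z$,

$$\begin{aligned}H(\theta u+(1-\theta)u',\bar z)\le{}&\theta\Phi(x)+(1-\theta)\Phi(x')-\tfrac\mu2\theta(1-\theta)|u-u'|^2\\&-\tfrac\mu2\big(\theta|\bar z-z|^2+(1-\theta)|\bar z-z'|^2\big).\end{aligned}$$

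Since $\theta A^2+(1-\theta)B^2\ge\theta(1-\theta)(A+B)^2$, the triangle inequality bounds the last parenthesis below by $\theta(1-\theta)|z-z'|^2$. The maximum of the left side over $\bar z$ is at least $\Phi(\theta x+(1-\theta)x')$. This proves the first claim, and in particular shows that $\Phi$ is convex.

For the second claim, let $h=H_{S'}-H_S$. By (3),

$$\Phi_{S'}(x)\le\max_{\bar z}(H+h)(u,\bar z)\le\Phi(x)+h(u,z)+\max_{t\ge0}\{\Gamma t-\tfrac\mu2t^2\},$$

$$\Phi_{S'}(x)\ge\min_{\bar y}(H+h)(x,\bar y,z)\ge\Phi(x)+h(u,z)-\max_{t\ge0}\{\Gamma t-\tfrac\mu2t^2\}.$$

Thus $|E(x)-h(u,z)|\le\Gamma^2/(2\mu)$. The same holds at $x'$, and $|h(u,z)-h(u',z')|\le\Gamma\mathsf d_S(x,x')$. ∎

### 9.2 Proof of Proposition 4.5

The Prékopa–Leindler inequality states the following. If $\theta\in(0,1)$ and nonnegative measurable functions on $\mathbb R^{d_x}$ satisfy $C(\theta x+(1-\theta)x')\ge A(x)^\theta B(x')^{1-\theta}$ for all $x,x'$, then $\int C\ge(\int A)^\theta(\int B)^{1-\theta}$.

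Fix neighbors $S,S'$ and an order $\alpha>1$. Put $\theta=1/\alpha$ and $Q=\alpha\Phi_S-(\alpha-1)\Phi_{S'}$, so that $\theta Q=\theta\Phi_S-(1-\theta)E$. Writing $\mathsf d=\mathsf d_S(x,x')$, Lemma 4.4 gives

$$\begin{aligned}&\Phi_S(\theta x+(1-\theta)x')-\theta Q(x)-(1-\theta)\Phi_{S'}(x')\\&\qquad\le(1-\theta)\Big(E(x)-E(x')-\frac{\mu\theta}2\mathsf d^2\Big)\\&\qquad\le(1-\theta)\Big(\frac{\Gamma^2}\mu+\Gamma\mathsf d-\frac{\mu\theta}2\mathsf d^2\Big)\\&\qquad\le(1-\theta)\frac{\Gamma^2}\mu\Big(1+\frac1{2\theta}\Big)\le\frac{3(\alpha-1)\Gamma^2}{2\mu}=:c.\end{aligned}$$

Apply Prékopa–Leindler to $A=e^{-\beta Q}$, $B=e^{-\beta\Phi_{S'}}$ and $C=e^{\beta c-\beta\Phi_S}$, all extended by zero outside $\mathcal X$. With $Z_S=\int_{\mathcal X}e^{-\beta\Phi_S}$, raising the conclusion to the power $\alpha$ yields

$$Z_S^{-\alpha}Z_{S'}^{\alpha-1}\int_{\mathcal X}e^{-\beta Q}\le e^{\alpha\beta c}.$$

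The left side is $\int p_S^\alpha p_{S'}^{1-\alpha}$, where $p_S$ is the output density. The Rényi divergence is therefore at most $\alpha\beta c/(\alpha-1)=3\alpha\beta\Gamma^2/(2\mu)$.

The utility bound is classical (Kalai and Vempala, 2006), and we recall its proof. Translate so that $\min\Phi_S=\Phi_S(0)=0$. For $t\in(0,1]$, convexity gives

$$Z_S\ge t^{d_x}\int_{\mathcal X}e^{-\beta\Phi_S(tx)}dx\ge t^{d_x}\int_{\mathcal X}e^{-t\beta\Phi_S(x)}dx,$$

with equality at $t=1$. The derivative of the last expression at $t=1$ is thus nonnegative, which says that $\beta\,\mathbb E\Phi_S\le d_x$. ∎

### 9.3 Proofs of Theorem 4.1 and Corollary 4.2

The family (2) is $(\mu,2G/n)$-regular in the Euclidean norms. By Proposition 4.5 and the choice of $\beta$, Algorithm 1 is $\rho$-zCDP. The values of $\Phi_S-F_S$ lie in an interval of length $\mu D^2/2$, so

$$\mathbb EF_S(x_{\rm out})-\min F_S\le\frac{\mu D^2}2+\frac{6G^2\zeta^2}\mu=\sqrt{12}\,GD\zeta.$$

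Since $\sqrt{96}<10$, the theorem follows.

For the corollary we represent each operator by a saddle function, an idea due to Krauss (1985). Define

$$L(u,z;\xi):=\sup_W\big\{\mathbb E\langle V(W;\xi),u-W\rangle-G\|\mathbb EW-z\|\big\},$$

where $W$ ranges over finitely supported random points of $\mathcal U$. This function is $G$-Lipschitz in each argument and convex in $u$. It is concave in $z$ because the expression in braces is jointly concave in $z$ and the law of $W$. Taking $W=z$ shows that $L(u,z;\xi)\ge\langle V(z;\xi),u-z\rangle$.

If $W'$ is an independent copy of $W$, monotonicity gives

$$\mathbb E\langle V(W),z-W\rangle=\langle\mathbb EV(W),z-\mathbb EW\rangle-\tfrac12\mathbb E\langle V(W)-V(W'),W-W'\rangle\le G\|z-\mathbb EW\|.$$

Hence $L(z,z;\xi)\le0$, and so $\min_u\max_zL_S=\max_z\min_uL_S\le0$. Now apply Theorem 4.1 with Lipschitz constant $\sqrt2G$ and diameter $\sqrt2D$. ∎

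### 9.4 Proof of Proposition 5.2

**Privacy.** Condition on $c_{j-1}$, and let $H^j_S=H_S+\frac{\nu_j}2\|x-c_{j-1}\|^2$. For neighbors $S,S'$, let $(u,z)$ and $(u',z')$ be saddle points of $H_S^j$ and $H_{S'}^j$ over all variables. Put $\mathsf d=|(u,z)-(u',z')|$. By (1), each of

$$H^j_S(u',z)-H^j_S(u,z')\qquad\text{and}\qquad H^j_{S'}(u,z')-H^j_{S'}(u',z)$$

is at least $\frac{\nu_j}2\|x-x'\|^2+\frac\mu2\mathsf d^2$. Their sum is a difference of two values of $H_{S'}-H_S$ at points $\mathsf d$ apart. Therefore

$$\nu_j\|x-x'\|^2+\mu\mathsf d^2\le\Gamma\mathsf d,\qquad\text{so}\qquad\mathsf d\le\Gamma/\mu\quad\text{and}\quad\|x-x'\|\le r_j.\tag{4}$$

It follows that $\tilde x_j$ has sensitivity at most $3r_j$, and the round is $\rho_0$-zCDP.

**Utility.** Let $\hat x_j$ be the exact minimizer in step 2. Projection is non-expansive and the noise is centered, so

$$\nu_j\,\mathbb E\|c_j-\hat x_j\|^2\le\nu_jr_j^2\Big(1+\frac{9d_x}{2\rho_0}\Big)\le\frac{2d_x\Gamma^2}{\mu\rho_0}.\tag{5}$$

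Let $\hat x_0$ minimize $\Phi_S$, and put $\nu_0=e_0/D_x^2$. Then $\nu_j\mathbb E\|c_j-\hat x_j\|^2\le e_0$ for every $0\le j\le J$. Comparing $\hat x_j$ with $\hat x_{j-1}$ in step 2 gives

$$\Phi_S(\hat x_j)\le\Phi_S(\hat x_{j-1})+\nu_{j-1}\|\hat x_{j-1}-c_{j-1}\|^2.$$

Summing over $j$ yields $\mathbb E\Phi_S(\hat x_J)\le\min\Phi_S+Je_0$. Finally, $\mathbb E\|c_J-\hat x_J\|\le\sqrt{e_0/\nu_J}=D_x2^{-J/2}$, and $\Phi_S$ is $K$-Lipschitz. ∎

**Implementation.** By (1), the $x$-part of any point with duality gap at most $\Gamma^2/(8\mu)$ for $H_S^j$ meets the requirement of step 2. Deterministic projected subgradient descent-ascent has gap $O(BR/\sqrt t)$ after $t$ steps, where $B$ bounds the subgradients and $R$ bounds the diameter (Nemirovski et al., 2009). In all our uses, $2^J$ is polynomial in the problem parameters, so the query count is polynomial as well.

### 9.5 Proof of Theorem 5.1

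Use the family (2), with $J=\lceil2\log_2n\rceil$, $D_x=D$ and $K=G+\mu D$.

For the empirical claim, take $\rho_0=\rho/J$ and $\Gamma=2G/n$. Proposition 5.2 bounds the excess risk by

$$\frac{\mu D^2}2+\frac{8J^2G^2\zeta^2}\mu+\frac{(G+\mu D)D}n.$$

Since $\zeta\ge1/n$, the choice $\mu=JG\zeta/D$ proves the claim.

For the population claim, give each round its own batch $B$ of $m=\lfloor n/J\rfloor$ records. Take $\Gamma=2G/m$ and $\rho_0=\rho$. Each record is used in at most one round, so the algorithm is $\rho$-zCDP.

Condition on $c_{j-1}$. Let $(u_B,z_B)$ and $(u^*,z^*)$ be the saddle points of $H^j_B$ and $H^j_{\mathcal P}$. Then

$$\tfrac{\nu_j}2\|x_B-x^*\|^2\le H^j_{\mathcal P}(u_B,z^*)-H^j_{\mathcal P}(u^*,z_B),\qquad H^j_B(u_B,z^*)-H^j_B(u^*,z_B)\le0.$$

Subtracting gives $\frac{\nu_j}2\|x_B-x^*\|^2\le(\varphi_{\mathcal P}-\varphi_B)(u_B,z_B)$, where

$$\varphi(u,z;\xi):=L(u,z^*;\xi)-L(u^*,z;\xi)$$

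is $\sqrt2G$-Lipschitz and independent of $B$.

We bound this by the usual stability argument (cf. Zhang et al., 2021). Let $B^{(i)}$ be $B$ with its $i$th record resampled. By exchangeability and (4),

$$\mathbb E(\varphi_{\mathcal P}-\varphi_B)(u_B,z_B)=\frac1m\sum_i\mathbb E\big[\varphi(u_{B^{(i)}},z_{B^{(i)}};\xi_i)-\varphi(u_B,z_B;\xi_i)\big]\le\frac{\sqrt2G\Gamma}\mu.$$

Thus $\nu_j\mathbb E\|x_B-x^*\|^2\le6G^2/(\mu m)$. Together with (5), this gives

$$\nu_j\mathbb E\|c_j-x^*\|^2\le\frac{G^2}\mu\Big(\frac{12}m+\frac{16d_x}{\rho m^2}\Big).$$

Take the right side as $e_0$. The utility argument of Section 9.4 now applies to $\Phi_{\mathcal P}$, with $x^*$ in the role of $\hat x_j$. The population excess risk is at most $\mu D^2/2+Je_0+(G+\mu D)D/n$. Choosing $\mu=(G/D)(J/\sqrt n+J^{3/2}\zeta)$ completes the proof. ∎

### 9.6 Proof of Theorem 6.1

**The subproblems.** The functions $a_t,b_t$ are $\mu$-strongly convex in their second argument and $\Lambda$-strongly concave in $w$, and $\mu\le\Lambda$. Hence both subproblems are $(\mu,2G_\lambda/n)$-regular. In step 1 we use the seminorm $|(s,y)|=\|y\|$, which is permitted because the data-dependent term does not involve $s$. All other seminorms are Euclidean norms. Privacy follows by composing $2TJ$ rounds.

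The function $\Psi_t$ is $r$-Lipschitz on a set of diameter $2G_\lambda$. The function $M_t$ is $4G_\lambda$-Lipschitz on a set of diameter at most $2r$. Let

$$\varepsilon_t:=\Psi_t(s_t)-\min\Psi_t,\qquad\varepsilon_t':=M_t(w_t)-\min M_t.$$

Since $T\le2\Delta/\tau$, Proposition 5.2 gives

$$\mathbb E\varepsilon_t,\ \mathbb E\varepsilon'_t\le\frac{16J^2TG_\lambda^2\zeta^2}\mu+\tau\le33J^2\tau.\tag{6}$$

**Descent.** Let $a^*(x)=\min_ya(x,y)$, $b^*(x)=\min_yb(x,y)$ and $P=a^*-b^*$. Since $a-b=f_S$, we have $\min_yf_S(x,y)\le P(x)\le\max_yf_S(x,y)$. Hence $P(x_0)-\inf_{\mathcal X}P\le\Delta$.

For $h\in\{a,b\}$, smoothness in $x$ gives

$$-\tfrac32\Lambda\|w\|^2\le h_t(w,y)-h(x_t,y)-\langle\nabla_xh(x_t,y),w\rangle\le0.\tag{7}$$

Taking $w=0$ shows that $\Psi_t\ge a^*(x_t)$. By (7), equality holds at $s=\nabla_xa(x_t,y)\in\mathbb B(G_\lambda)$ when $y$ minimizes $a(x_t,\cdot)$. So $\min\Psi_t=a^*(x_t)$, and the point $y_t$ attaining $\Psi_t(s_t)$ satisfies

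$$a_t(w,y_t)-\langle s_t,w\rangle\le a^*(x_t)+\varepsilon_t\qquad\text{for all }w\in\mathbb B(r).\tag{8}$$

Note that $M_t(w)=\langle s_t,w\rangle-b^*(x_t+w)+\Lambda\|w\|^2$. Put $\gamma_t:=M_t(0)-\min M_t\ge0$. Using (8) at $w_t$,

$$P(x_{t+1})\le a^*(x_t)+\varepsilon_t+M_t(w_t)=P(x_t)+\varepsilon_t+\varepsilon'_t-\gamma_t.$$

Telescoping and applying (6) gives

$$\frac1T\sum_{t<T}\mathbb E(\varepsilon_t+\gamma_t)\le\frac\Delta T+99J^2\tau\le100J^2\tau.\tag{9}$$

**The residual.** Let $z_t$ be the $z$-part of a saddle point of the problem in step 2. Since $\min M_t=-b^*(x_t)-\gamma_t$,

$$b_t(w,z_t)-\langle s_t,w\rangle\le b^*(x_t)+\gamma_t\qquad\text{for all }w\in W_t.\tag{10}$$

Add (8) at $-w$ to (10) at $w$. The terms containing $s_t$ cancel. With $q=q(x_t,y_t,z_t)$, the lower bound in (7) gives

$$\operatorname{sub}_a(x_t,y_t)+\operatorname{sub}_b(x_t,z_t)-\langle q,w\rangle-3\Lambda\|w\|^2\le\varepsilon_t+\gamma_t.$$

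Choose $w=-\eta\,\mathcal G_{q,\eta}(x_t)$. It belongs to $W_t$, because $x_t+w\in\mathcal X$ and $\|w\|\le2\eta G_\lambda\le r$. For this choice,

$$-\langle q,w\rangle-3\Lambda\|w\|^2\ge\frac{\|\mathcal G_{q,\eta}(x_t)\|^2}{12\Lambda}.$$

Removing the regularizer increases each suboptimality by at most $\mu D^2/2=\tau/2$. Therefore

$$\mathsf R_\lambda(x_t)^2\le12\Lambda(\varepsilon_t+\gamma_t)+\Lambda\tau.$$

By (9) and Jensen's inequality, $\mathbb E\mathsf R_\lambda(x_{\rm out})=O(J\sqrt{\Lambda\tau})$, which is the stated bound. ∎

### 9.7 Proof of Theorem 7.1

**Upper bounds.** Subtracting $L(0,0;\xi)$ does not affect excess risk, so assume $|L|\le\sqrt2$. Let $\mathcal Z_0$ be a $1/n$-net of $\mathcal Z$ with $\log|\mathcal Z_0|\le d_z\log(3n)$. Restricting the maximum to $\mathcal Z_0$ changes $F_S$ by at most $1/n$. We give three algorithms.

*(a)* Let the inner variable be a distribution $\pi$ on $\mathcal Z_0$, with Shannon entropy $\operatorname{Ent}(\pi)$, and set

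$$H_S(x,\pi)=\mathbb E_{z\sim\pi}L_S(x,z)+\tfrac\mu2\|x\|^2+\mu\operatorname{Ent}(\pi).$$

Entropy is $1$-strongly concave in $\ell_1$, and $|L(x,z;\xi)-L(x,0;\xi)|\le1$. So this family is $(\mu,2\sqrt2/n)$-regular when $\pi$ is measured in $\ell_1$. Proposition 4.5 gives excess risk $O(\mu d_z\log n+\zeta^2/\mu+1/n)$. Optimizing $\mu$ gives $\widetilde O(\sqrt{d_xd_z}/\epsilon n)$.

*(b)* The convex function $F_S$ has value sensitivity $O(1/n)$. Sampling from $e^{-\beta F_S}$ with a suitable $\beta=\Theta(\epsilon n)$ is $\epsilon$-DP. By the utility argument of Section 9.2, its excess risk is $O(d_x/\epsilon n)$.

*(c)* We use the familiar scheme of no-regret learning against private best responses (cf. Hsu et al., 2014). In each of $T$ rounds, select $z_t\in\mathcal Z_0$ by the exponential mechanism with score $L_S(x_t,\cdot)$. Then take a Gaussian-noised projected subgradient step on $L_S(\cdot,z_t)$. Give each operation budget $\rho/(2T)$.

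Each selection has expected error $\widetilde O(d_z\sqrt T/\epsilon n)$. The noisy subgradients are conditionally unbiased with second moment $O(1+T\zeta^2)$. Online gradient descent therefore has expected average regret $O(T^{-1/2}+\zeta)$ against a minimizer $x^*$ of $F_S$. Since $L_S(x^*,z_t)\le F_S(x^*)$ and $F_S$ is convex, the average iterate has excess risk

$$\widetilde O\big(T^{-1/2}+\zeta+d_z\sqrt T/\epsilon n\big).$$

For $d_z\le\epsilon n$, taking $T=\lceil\epsilon n/d_z\rceil$ gives $\widetilde O(\zeta+\sqrt{d_z/\epsilon n})$.

If $k=d_x$, use the better of (a) and (b). If $k<d_x$ and $d_z<k$, use (c). In the remaining case the claimed rate is of order one, and any output has excess risk at most $2$.

**Lower bounds.** We use Lemma B.1. Write $m(p):=\max\{1,\lfloor\sqrt p/(30\epsilon)\rfloor\}$, and note that

$$\frac{\sqrt p}{60\epsilon}\le m(p)\le\frac{\sqrt p}\epsilon.$$

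First take $p=d_x$ and $m=\min\{n,m(p)\}$. Draw $m$ records as in Lemma B.1, give a record $X$ the loss $-\langle x,X\rangle/\sqrt p$, and pad the dataset with zero losses. Compare the output $x$ with the feasible point $\bar X/\sqrt p$, and apply the lemma to $\psi=\sqrt p\,x$. This gives

$$\mathcal E\ge\frac m{8n}=\Omega\big(\min\{1,\sqrt{d_x}/\epsilon n\}\big).$$

If $d_z<\log_2(2k)$, this already proves the theorem. Otherwise, set

$$R=\min\{k,\lfloor d_z/\log_2(2k)\rfloor\},\qquad p=\lfloor k/R\rfloor,\qquad m=m(p).$$

Then $Rm\sqrt p\le Rp/\epsilon\le n$.

Split the first $Rp$ coordinates of $x$ into blocks $x_1,\dots,x_R\in\mathbb R^p$. A record is either null or a pair $(j,X)$ with $j\in[R]$ and $X\in\{\pm1\}^p$. Let $\Sigma$ be the set of tuples $\sigma=(\sigma_1,\dots,\sigma_R)$ of signed standard basis vectors of $\mathbb R^p$. Define

$$\phi_\sigma(x;(j,X)):=\frac1{\sqrt R}\sum_{i=1}^R\langle\sigma_i,x_i\rangle-\langle\sigma_j,X\rangle,$$

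omitting the last term for a null record. These functions are affine and $1$-Lipschitz in $x$, and bounded by $2$ in absolute value.

We have $|\Sigma|=(2p)^R\le2^{d_z}$. By a volume argument, $\mathcal Z$ therefore contains points $(z_\sigma)_{\sigma\in\Sigma}$ at pairwise distances at least $1/2$. Let

$$L(x,z;\xi):=\frac19\sum_{\sigma\in\Sigma}\big(1-4\|z-z_\sigma\|\big)_+\,\phi_\sigma(x;\xi).$$

At most one summand is nonzero at any $z$, so $L$ is $1$-Lipschitz. It is also affine in $x$.

For each block $j$ independently, draw $m$ vectors as in Lemma B.1, with mean $\bar X_j$. Form the corresponding records and pad with null records. With $t=m\sqrt R/n$, the average of $\phi_\sigma$ over the dataset is $R^{-1/2}\sum_j\langle\sigma_j,x_j-t\bar X_j\rangle$. Consequently,

$$F_S(x)=\frac1{9\sqrt R}\sum_{j=1}^R\|x_j-t\bar X_j\|_\infty.$$

The point with blocks $t\bar X_j$ has norm at most $t\sqrt{Rp}=Rm\sqrt p/n\le1$. Hence $\min F_S=0$.

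Let $x$ be the output of a private algorithm, and let $\psi_j$ be $x_j/t$ clipped to $[-1,1]^p$. Treating the other blocks as internal randomness, $\psi_j$ is a private function of block $j$. By Lemma B.1,

$$\mathbb E\|x_j/t-\bar X_j\|_\infty\ge\mathbb E\|\psi_j-\bar X_j\|_\infty\ge\frac1p\,\mathbb E\langle\bar X_j-\psi_j,\bar X_j\rangle\ge\frac18.$$

Therefore

$$\mathcal E\ge\frac{Rm}{72n}=\Omega\Big(\frac{R\sqrt p}{\epsilon n}\Big)=\Omega\Big(\frac{\sqrt{kR}}{\epsilon n}\Big).$$

Since $R\ge\min\{k,d_z\}/(2\log_2(2k))$, the larger of the two lower bounds proves the theorem. ∎

## 10 Discussion

For convex two-level problems, the cost of privacy is set by the variables that are released. Neither the dimension nor the conditioning of the inner problem matters, because an inner solution that moves quickly also supplies the curvature that hides its dependence on the data. Theorem 7.1 shows how much is lost when inner convexity fails.

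Our results for nonconvex upper levels are less complete. We do not know whether the exponent $1/3$ or the dependence on $\lambda$ in Theorem 6.1 is optimal. We also do not settle the optimal stationarity rate in the smooth, strongly convex setting of Kornowski (2024).

Computation raises further questions. Theorem 4.1 assumes exact sampling, and its gradient-based counterpart loses a logarithmic factor. We make no efficiency claim for Corollary 4.2 or for the upper bounds in Theorem 7.1. A first-order algorithm for Corollary 4.2 would be of particular interest.

## Appendix A: Differential privacy preliminaries

We use the following facts from Bun and Steinke (2016).

- zCDP parameters add under adaptive composition and are preserved by post-processing.
- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- $\epsilon_0$-DP implies $\epsilon_0^2/2$-zCDP.
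- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

For scores of sensitivity $s$, the exponential mechanism (McSherry and Talwar, 2007) samples with probability proportional to $\exp(\epsilon_0\cdot\text{score}/2s)$ and is $\epsilon_0$-DP. Among $N$ candidates, its expected score is within $2s(1+\log N)/\epsilon_0$ of the maximum.

## Appendix B: Auxiliary lemma

The following is a standard fingerprinting bound (Bun et al., 2014, 2017), which we prove in the form used above.

**Lemma B.1.** Let $\epsilon\le1$, $1\le m\le\max\{1,\sqrt p/(30\epsilon)\}$ and $m\delta\le1/60$. There is a distribution over $(X_1,\dots,X_m)\in(\{\pm1\}^p)^m$ such that every $(\epsilon,\delta)$-DP output $\psi\in\mathbb B(\sqrt p)$ satisfies $\mathbb E\langle\bar X-\psi,\bar X\rangle\ge p/8$, where $\bar X=\frac1m\sum_iX_i$.

*Proof.* Suppose first that $m\le\sqrt p/(30\epsilon)$. Draw $\vartheta$ uniformly from $[-1,1]^p$. Given $\vartheta$, draw all entries independently with $\mathbb E X_i=\vartheta$. Let $Z_i=\langle\psi,X_i-\vartheta\rangle$.

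Differentiating the likelihood gives

$$\mathbb E\Big[\psi_j\sum_i(X_{ij}-\vartheta_j)\,\Big|\,\vartheta\Big]=(1-\vartheta_j^2)\,\partial_{\vartheta_j}\mathbb E[\psi_j\mid\vartheta].$$

Integrating by parts and summing over $j$ yields $\sum_i\mathbb EZ_i=2\,\mathbb E\langle\psi,\vartheta\rangle$. Hence

$$\mathbb E\langle\psi,\bar X\rangle=\Big(\frac12+\frac1m\Big)\sum_i\mathbb EZ_i.$$

Define $Z_i'$ like $Z_i$, but compute $\psi$ with $X_i$ replaced by a conditionally independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z'_i|\le\sqrt p$, and both variables are bounded by $2p$ in absolute value. Applying the DP inequality to their positive and negative parts gives

$$\mathbb EZ_i\le\sinh(\epsilon)\sqrt p+4p\delta\le2\epsilon\sqrt p+4p\delta.$$

Thus $\mathbb E\langle\psi,\bar X\rangle\le3m\epsilon\sqrt p+6mp\delta\le p/5$. Since $\mathbb E\|\bar X\|^2\ge\mathbb E\|\vartheta\|^2=p/3$, the claim follows.

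In the remaining case $m=1$, and we take $X_1$ uniform. For each $v$, the datasets $v$ and $-v$ are neighbors. Apply the DP inequality to the $[0,1]$-valued statistic $(1+\langle\psi,v\rangle/p)/2$ in one direction, and to its complement in the other. Adding the two inequalities and averaging over $v$ gives

$$\frac1p\,\mathbb E\langle\psi,X_1\rangle\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}<\frac12.$$

Since $\|X_1\|^2=p$, the claim follows here too. ∎
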